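\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\id}{Id}
\DeclareMathOperator{\Csp}{CSP}
\DeclareMathOperator{\Nsp}{NSP}
\DeclareMathOperator{\Snsp}{SNSP}
\DeclareMathOperator{\Imm}{Imm}
\DeclareMathOperator{\out}{out}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\lem}{\leq_{\mathrm{m}}}
\newcommand{\lec}{\leq_{\mathrm{c}}}
\newcommand{\lenc}{\leq_{\mathrm{nc}}}

\title{Network Satisfaction for Finite Relation Algebras Realises Every NP-Closed Co-R.E.\ Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexities of Network Satisfaction}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask which complexities the network satisfaction problem of a finite relation algebra can have. Call a language NP-closed if every language with a nondeterministic polynomial-time conjunctive reduction to it also has a polynomial-time many-one reduction to it. We show that every NP-closed co-r.e.\ language is polynomial-time equivalent to the network satisfaction problem of a finite integral relation algebra. This yields complete problems for every class $\Sigma^p_k$ with $k\geq 1$, and for PSPACE, EXPTIME and EXPSPACE. Conversely, no other complexities occur for algebras with a universal square representation that satisfies one of two hardness conditions of Bodirsky and Kn\"auer. If the identity atoms of the nodes are prescribed, or if the representation is fixed, then every co-r.e.\ complexity occurs up to polynomial-time Turing reductions. These two variants therefore have no P versus NP-complete dichotomy within NP, unless $\mathrm{P}=\mathrm{NP}$.
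\end{abstract}

\section{Introduction}

Finite relation algebras are the traditional language of qualitative reasoning about time and space, and the basic reasoning task for such an algebra $\bA$ is its network satisfaction problem $\Nsp(\bA)$~\cite{LM}. The \emph{Really Big Complexity Problem} of Hirsch~\cite{H96} asks for a classification of these problems by their complexity. Hirsch also found an algebra whose problem is undecidable~\cite{H99}, and it is undecidable whether $\Nsp(\bA)$ is in P~\cite{BK23}. This does not tell us what the classes of a classification would have to be. In all classifications that we know from the literature, the problems are in P or NP-complete. This is so for algebras with at most four atoms~\cite{CH,Four}, for symmetric algebras with a flexible atom~\cite{BK22}, and for symmetric algebras with a normal representation~\cite{BKW}; the last paper announces the same for all algebras with a normal representation. We are not aware of a published example that is decidable and lies outside NP.

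Our starting point is the work of Bodirsky and Kn\"auer~\cite{BK20}, who gave two conditions on a normal representation $\fB$ that imply NP-completeness. We use them in the following form, which makes sense for every square representation.
\begin{itemize}
\item[(E)] Some $e\in A$ denotes an equivalence relation on $B$ that has finitely many classes and differs from $\id$ and from $1$.
\item[(T)] Some symmetric atom $a$ satisfies $a\not\leq a\circ a$, and $a^k=1$ for some $k\geq 1$.
\end{itemize}
The equation $a^k=1$ is derived in~\cite{BK20} from the assumptions that $\fB$ is primitive and $|B|>2$. We replace normality by the weaker requirement that $\fB$ is square and \emph{universal}, that is, $\fB$ satisfies every satisfiable network. Under this requirement we determine exactly which complexities are compatible with (E) and (T). The reductions and the term \emph{NP-closed} are defined in Section~\ref{sect:prelim}.

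\begin{theorem}\label{thm:main}
For a language $L$ the following are equivalent.
\begin{enumerate}
\item $L$ is co-r.e.\ and NP-closed.
\item $L$ is polynomial-time many-one equivalent to $\Nsp(\bA)$ for a finite relation algebra $\bA$ with a universal square representation that satisfies \textup{(E)} or \textup{(T)}.
\item The same holds for an integral algebra $\bA$ and condition \textup{(E)}.
\end{enumerate}
\end{theorem}

In particular, there are network satisfaction problems that are complete for $\Sigma_k^p$, PSPACE, EXPTIME, NEXPTIME and EXPSPACE. The construction also produces every r.e.\ Turing degree. We prove two further results, which reach below NP-hardness.
\begin{itemize}
\item For every co-r.e.\ language $L$ there is a finite relation algebra for which satisfiability of networks \emph{with a prescribed identity atom at each node} is polynomial-time Turing equivalent to $L$ (Theorem~\ref{thm:sorted}).
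\item There is one finite symmetric relation algebra such that every language is polynomial-time Turing equivalent to network satisfaction \emph{in some fixed square representation} of it (Theorem~\ref{thm:fixed}).
\end{itemize}

The closest earlier results are Hirsch's undecidable example and the theorem of Bodirsky and Grohe~\cite{BG} that every decision problem is equivalent to some constraint satisfaction problem. Compared with the former, we need a matching upper bound for all networks, including those that encode no sensible computation. Compared with the latter, we cannot choose the template in Theorem~\ref{thm:main}: a finite composition table has to enforce the computation in every representation. Our algebras force networks to grow infinite strips on which a machine runs. The main work is to show that the other witnesses required by the table never disturb the machine, and that the influence of an arbitrary network on the machine ends after linearly many steps.

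Section~\ref{sect:closure} proves that (2) implies (1) in Theorem~\ref{thm:main}. Sections~\ref{sect:boards}--\ref{sect:integral} contain the construction, and Section~\ref{sect:fixed} treats fixed representations.

\section{Networks, Representations, and Reductions}\label{sect:prelim}

We refer to~\cite{HH} for relation algebras. A \emph{representation} $\fB$ of $\bA$ interprets the elements of $A$ injectively as binary relations on a set $B$. The relation $1^\fB$ must be an equivalence relation, and the operations must become union, complement in $1^\fB$, converse, composition and equality. The representation is \emph{square} if $1^\fB=B^2$. We often omit the superscript. The atoms below $\id$ are the \emph{identity atoms}, and $\bA$ is \emph{integral} if $\id$ is an atom.

\begin{definition}
An \emph{$\bA$-network} is a finite set $V$ with a map $f\colon V^2\to A$. A \emph{solution} in $\fB$ is a map $s\colon V\to B$ with $(s(x),s(y))\in f(x,y)^\fB$ for all $x,y\in V$. The problem $\Csp(\fB)$ asks whether a given network has a solution in $\fB$, and $\Nsp(\bA)$ asks whether it has a solution in some representation. If these problems coincide, $\fB$ is \emph{universal}. The \emph{sorted} problem $\Snsp(\bA)$ is the restriction of $\Nsp(\bA)$ to networks in which every $f(x,x)$ is an identity atom.
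\end{definition}

For finite $\bA$, satisfiability of a network is satisfiability of a first-order sentence. Hence $\Nsp(\bA)$ is \emph{co-r.e.}, that is, its complement is recursively enumerable.

We write $L\lem M$ for polynomial-time many-one reducibility, and we use two further reducibilities from~\cite{LLS}. Consider a nondeterministic polynomial-time machine whose runs either reject or output a possibly empty list of words. We write $L\lenc M$ if there is such a machine for which $w\in L$ holds exactly when some run on $w$ outputs a list of members of $M$. If the machine is deterministic, we write $L\lec M$. All three relations are transitive.

\begin{definition}
A language $M$ is \emph{NP-closed} if $L\lenc M$ implies $L\lem M$ for every $L$.
\end{definition}

Every NP-closed language is NP-hard. Our algebras come from a standard step-by-step construction (compare~\cite{HH,Four}). Let $\mathcal K$ be a class of finite structures in a finite signature of unary and binary relations, closed under isomorphisms and substructures. We say that $\mathcal K$ has the \emph{extension property} if the following holds. Whenever $X\in\mathcal K$, $S\subseteq X$, $|S|\leq2$, and $S\cup\{z\}\in\mathcal K$ extends $S$ by a new point, some structure in $\mathcal K$ on $X\cup\{z\}$ extends both.

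\begin{lemma}\label{lem:generic}
Suppose that $\mathcal K$ has the joint embedding property and the extension property. Then there is a countable structure whose finite substructures are the members of $\mathcal K$, up to isomorphism, and in which the unions of isomorphism types of ordered pairs form a square representation of a finite relation algebra.
\end{lemma}
\begin{proof}
Build a chain in $\mathcal K$ that eventually embeds every member of $\mathcal K$ and realises every one-point extension in $\mathcal K$ of every subset of size at most two. In the union, let $(x,y)$ and $(x',y')$ have the same type. Then for every $z$ there is a $z'$ such that $(x,y,z)$ and $(x',y',z')$ have the same type. So the composition of two types is a union of types. \qed
\end{proof}

\section{Closure under Nondeterminism}\label{sect:closure}

In this section $\fB$ is a square representation of a finite relation algebra and satisfies (E) or (T). A relation is \emph{pp-definable} if it has a definition by an existentially quantified conjunction of atomic formulas. We use three classical facts.
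\begin{itemize}
\item In a finite structure, every relation preserved by all polymorphisms is pp-definable~\cite{Geiger}.
\item Every polymorphism of a finite complete graph with at least three vertices is a projection followed by a permutation~\cite{GL}.
\item A clone on $\{0,1\}$ without constants, minimum, maximum, majority and minority contains only projections and possibly their negations~\cite{Post}.
\end{itemize}

We represent truth values by pairs, called \emph{bits}. Under (E), every pair is a bit, and its value is $1$ exactly if it lies in $e$. Under (T), the bits are the pairs in $a\cup\id$, and the value is $1$ exactly for the pairs in $\id$. In both cases both values occur.

\begin{lemma}\label{lem:bits}
The following relations are pp-definable in $\fB$:
\begin{enumerate}
\item for each Boolean relation $R$, the set of tuples of bits whose values form a tuple of $R$;
\item the \emph{switch}, which holds for a bit $t$ and points $x,x'$ if $t$ has value $0$ or $x=x'$.
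\end{enumerate}
\end{lemma}
\begin{proof}
\underline{Case (E).} For item 1 it suffices to define all permutation-invariant relations on the set of classes, with $e$ in the role of equality. If there are at least three classes, we apply the first two facts to $\bar e$. Otherwise call the classes $0$ and $1$, where class $1$ has at least two elements. The formula
\[(\id\cup\bar e)(x,y)\wedge(\id\cup\bar e)(y,z)\wedge x\neq z\]
induces a relation on classes that contains $011$, $110$ and $101$, but neither $000$ nor $111$. It is preserved by neither majority nor minority. The relation $\bar e$ excludes constants, minimum and maximum, and item 1 follows.

For the switch, require a point $u$ with $(\id\cup\bar e)(x,u)$ and $(\id\cup\bar e)(u,x')$. Use item 1 to require that $x,u,x'$ lie in one class if $t$ has value $1$, which forces $x=x'$. If $t$ has value $0$, take $u=x$ when $x$ and $x'$ are in different classes, and take $u$ in another class otherwise.

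\medskip
\underline{Case (T).} We use the alternating walks of~\cite{BK20}. Let $W(x,y,z)$ state that $(x,y)$ and $(y,z)$ are bits and that $a(x,z)$ holds. Then exactly one of the two bits has value $1$. Impose $W$ on all consecutive triples of $x_0,\dots,x_{2k+3}$. This forces $(x_0,x_1)$ and $(x_{2k+2},x_{2k+3})$ to have the same value. It puts no other restriction on these two bits, because $a^k=a^{k+1}=1$. So equality of values is pp-definable, and item 1 holds for the set of value patterns of any pp-formula on bits.

The formula $W$ gives $\{01,10\}$. Three points that pairwise form bits give $\{111,100,010,001\}$. Two bits $(x,y),(y,z)$ with $x\neq z$ give $\{00,01,10\}$, since $a\circ a\leq\id$ would imply $1=a^{2k}\leq\id$. Only projections preserve these three relations, which proves item 1. For the switch, join $x$ to $x'$ by a walk of $k$ bits, and require that all of them have value $1$ if $t$ has. \qed
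\end{proof}

\begin{theorem}\label{thm:closed}
If $\fB$ is a square representation of a finite relation algebra and satisfies \textup{(E)} or \textup{(T)}, then $\Csp(\fB)$ is NP-closed.
\end{theorem}
\begin{proof}
Let $L\lenc\Csp(\fB)$ and fix an input $w$. Since $\fB$ is square, a list of networks can be replaced by its disjoint union, with label $1$ on the new pairs. So we may assume that each non-rejecting run outputs one network on a fixed set $V$ of polynomial size, and that no label is $0$.

Introduce Boolean variables $t_{x,y,b}$ for $x,y\in V$ and $0\neq b\in A$, with the meaning $f(x,y)=b$. By the Cook--Levin theorem we can compute a 3-CNF formula whose models, restricted to these variables, describe exactly the networks that are output. Replace each Boolean variable by a bit and each clause by its definition from Lemma~\ref{lem:bits}. For each $(x,y,b)$, add new variables $x',y'$, the constraint $b(x',y')$, and switches on $(t_{x,y,b},x,x')$ and $(t_{x,y,b},y,y')$. This enforces $b(x,y)$ if the bit has value $1$, and nothing otherwise. The resulting instance of $\Csp(\fB)$ has a solution if and only if $w\in L$. \qed
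\end{proof}

\section{Relation Algebras from Boards}\label{sect:boards}

Fix integers $K\geq3$ and $m>2K$, and a \emph{rule}: a monotone function $h_{ij}\colon\{0,1\}^{2K}\to\{0,1,2\}$ for all $i,j\in\mathbb Z_m$. The results of this section hold for every rule.

\subsection{Boards}

The \emph{sorts} are the elements of $\{\mathrm{row},\mathrm{column}\}\times\mathbb Z_m$. A \emph{diagram} is a set of points, each with a sort, together with a \emph{value} $v(x,y)=v(y,x)\in\{0,1,2\}$ for any two points of distinct sorts. We speak of rows and columns of sort $i\in\mathbb Z_m$.

Let $x,y$ be two rows or two columns, of sorts $i$ and $i+k$ with $1\leq k\leq K$. Then $(x,y)$ has \emph{gap} $k$. If moreover $v(x,y)=2$, then $x$ is a \emph{$k$-parent} of $y$. A \emph{hinge} is a pair of gap $1$ with positive value. A \emph{child} of $(x,y)$ is a point with $2$-parent $x$ and $1$-parent $y$. A pair of a row and a column is a \emph{cell}, and it is \emph{on} if its value is $2$.

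Each pair has \emph{inputs} and a \emph{demand}, as follows.
\begin{itemize}
\item[(H)] A pair of gap $1$ has one input, which is $1$ if the pair has a child and $0$ otherwise. The demand equals the input.
\item[(P)] A pair $(x,z)$ of gap $k\geq3$ has two inputs. For $t=1,2$, input $t$ is $1$ if $x$ is a $(k-t)$-parent of some $t$-parent of $z$, and $0$ otherwise. The demand is $2$ if both inputs are $1$, and $0$ otherwise.
\item[(C)] A cell $(z,w)$ of sorts $(i,j)$ has, for $1\leq k\leq K$, the inputs
\[\alpha_k=\max\{v(z',w)\mid z'\text{ is a $k$-parent of }z\},\qquad
\beta_k=\max\{v(z,w')\mid w'\text{ is a $k$-parent of }w\},\]
where $\max\emptyset=0$. If all inputs are positive, the cell is \emph{live} and its demand is $1+h_{ij}(\alpha_1-1,\dots,\beta_K-1)$. Otherwise the demand is $1$ if all $\alpha_k$ or all $\beta_k$ are positive, and $0$ if not.
\end{itemize}
All other pairs have no inputs and demand $0$. A demand of $3$ is called an \emph{alarm}.

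Demands are monotone in the inputs. Each input of $(x,y)$ is a maximum of \emph{contributions} of third points $u$. A contribution depends only on the sorts and, monotonically, on $v(x,u)$ and $v(u,y)$. It is $0$ unless both values are defined and positive.

\begin{definition}
A \emph{board} is a diagram in which every value is at least the demand. It is \emph{complete} if every hinge has a child. A \emph{homomorphism} of diagrams preserves sorts and does not decrease values. A diagram is \emph{consistent} if it has a homomorphism to a board, and a board is \emph{safe} if it has a homomorphism to a complete board.
\end{definition}

By monotonicity, a diagram is consistent exactly if repeatedly raising values to their demands never meets an alarm. The limit of this process is a board, the \emph{closure} of the diagram. Subsets of safe boards are safe, and so are disjoint unions of safe boards, with value $0$ on the new pairs.

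Two observations about the process will be used often. First, it never creates $1$-parents or $2$-parents. Second, a set that contains all parents of its points keeps this property, and the inputs (P) and (C) of its pairs come from within the set. So the parents, cell values and alarms in such a \emph{parent-closed} set can be computed inside the set.

A \emph{strip} on a hinge $(s_{-2},s_{-1})$ consists of new points $s_0,s_1,\dots$, where $s_n$ is a child of $(s_{n-2},s_{n-1})$ and all other new values are $0$. Let $X^*$ be obtained from a board $X$ by attaching a strip to every hinge. The closure of $X^*$, if it exists, is complete, because a hinge created by (H) already has a child. Conversely, every homomorphism from $X$ to a complete board extends to $X^*$. Hence
\begin{equation}\label{eq:safe}
X\text{ is safe}\quad\Longleftrightarrow\quad X^*\text{ is consistent.}
\end{equation}

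To express the demands by conditions on triples, we record a bound on the inputs of each pair. A \emph{type} for a pair of distinct sorts is a pair $(v,c)$, where $v\in\{0,1,2\}$ and $c$ is a maximal input vector whose demand is at most $v$. We call $c$ the \emph{certificate}. Note that a hinge has certificate $1$. An \emph{annotated board} is a diagram with a type $(v(x,y),c)$ on each pair of distinct sorts, such that the inputs of the pair are at most $c$. This is a condition on subsets of size at most three. Every annotated board is a board, and every board can be annotated.

\subsection{Adding a Point}

\begin{lemma}\label{lem:ext}
The class of finite safe annotated boards has the extension property.
\end{lemma}
\begin{proof}
Let $X$, $S$ and $z$ be as in the definition, and let $Y$ be the closure of $X^*$. The set $X$ is parent-closed, and within $X$ the strips contribute only to hinges. So the pairs of $X$ keep their values and respect their certificates in $Y$.

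\medskip
\underline{Case 1:} $S=\{x,y\}$ and $z$ is a child of $(x,y)$. Then $(x,y)$ is a hinge. Identify $z$ with the first point of its strip in $Y$. The pair $(x,z)$ has no inputs, and $(y,z)$ has certificate $1$. So the safe board $X\cup\{z\}\subseteq Y$ respects all prescribed types, and we annotate the remaining pairs in any valid way.

\medskip
\underline{Case 2:} $z$ lacks a $1$-parent or a $2$-parent in $S$. By symmetry we may assume that $z$ is a row. Add $z$ to $Y$, with the prescribed values on $S$ and value $0$ elsewhere, and run the closure process. The following statements hold at all times.
\begin{itemize}
\item[(i)] All parents of $z$ lie in $S$.
\item[(ii)] $v(z,w)=0$ for all columns $w\notin S$.
\item[(iii)] If $z$ is a $k$-parent of a point outside $S$, then $|S|=2$ and $z$ is a parent of both points of $S$, with gaps less than $k$.
\end{itemize}
Indeed, (P) gives $z$ a new parent only if $z$ has both a $1$-parent and a $2$-parent. This proves (i). A cell of $z$ has at most two positive $\alpha_k$ and at most two positive $\beta_k$, and $K\geq3$. This preserves (ii). Finally, (P) makes $z$ a $k$-parent only if it already is a $(k-1)$-parent of one point and a $(k-2)$-parent of another. Either both points lie in $S$, or (iii) already applies to one of them.

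We claim that $z$ contributes to no pair of $Y$ other than $S$. It does not contribute through (H), by the case assumption. Suppose that it contributes through (P) or (C). Then $z$ is a parent of one point of the pair, and the other point is a parent of $z$ or a column $w$ with $v(z,w)>0$. The latter point lies in $S$ by (i) and (ii), and $z$ is not its parent. So the former point lies in $S$ by (iii).

Next, no $u\in Y\setminus S$ contributes to a pair $\{z,s\}$ with $s\in S$. A contribution through (C) is excluded by (i) and (ii). One through (H) would make $z$ a $1$-parent or $2$-parent of $u$. One through (P) would make $u$ a parent of $z$, or $z$ a parent of $u$ with a smaller gap than that of $(z,s)$. These possibilities contradict (i) and (iii).

Consequently, the values on $Y$ and on $S\cup\{z\}$ never change, all prescribed certificates are respected, and no alarm occurs. We obtain a board $Y\cup\{z\}$.

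It remains to prove safety. Attach strips to the hinges that contain $z$, and run the process again. The set $Y\cup\{z\}$ is parent-closed, so an alarm could occur only in a new row. Each new row has $z$ or an earlier new row as its only $1$-parent or its only $2$-parent. By induction, its cells with columns outside $S$ keep the value $0$. Thus none of its cells is live, and there is no alarm. The closure is complete, so $X\cup\{z\}$ is safe. We annotate it as in Case 1. \qed
\end{proof}

\subsection{The Algebra}

Let $\bA$ and $\fB$ be the algebra and the representation that Lemma~\ref{lem:generic} provides for the finite safe annotated boards. Each sort has one identity atom and one atom for pairs of distinct points of that sort. The remaining atoms correspond to the types of ordered pairs of distinct sorts.

\begin{proposition}\label{prop:universal}
In every representation of $\bA$, each class of the relation $1$ is a complete annotated board. Hence $\fB$ is universal.
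\end{proposition}
\begin{proof}
The atoms assign sorts and types. Every configuration of at most three points is permitted by the composition table, so it occurs in $\fB$. Thus the class is an annotated board. A hinge has certificate $1$, so it can be extended by a child to an annotated board with three points. This board is safe by Lemma~\ref{lem:ext}, and therefore occurs in $\fB$. The composition table now requires a child for every hinge in every representation. So all finite subsets of the class are safe and embed into $\fB$. \qed
\end{proof}

\begin{lemma}\label{lem:horn}
$\Snsp(\bA)$ is $\lec$-reducible to the set of finite safe boards.
\end{lemma}
\begin{proof}
Restrict each label $f(x,y)$ to the atoms of the prescribed sorts that lie below the converse of $f(y,x)$. While two distinct nodes are labelled by an identity atom alone, merge them and intersect their labels. Reject if a label becomes empty.

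Start with the diagram on the nodes in which all values are $0$. Repeatedly choose a pair of distinct sorts, delete from its label the types whose certificates do not bound the current inputs, and give the pair the least value of a remaining type. Reject if no type remains. Values only increase, so a fixed point is reached in polynomial time. By induction, every solution is a homomorphism from the current diagram and uses no deleted type.

At the fixed point, choose a remaining type of least value for each pair. This gives an annotated board $X$. If $X$ is safe, an embedding into $\fB$ solves the network. If the network has a solution, then $X$ is safe by Proposition~\ref{prop:universal}. \qed
\end{proof}

\section{Computing on Boards}\label{sect:computing}

Fix a co-r.e.\ language $L\subseteq\{0,1\}^*$. We construct a rule for which safety is equivalent to $L$.

\subsection{Transducers}

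A \emph{transducer} consists of a finite set $Q$ of states, some of which are \emph{halting}, a finite alphabet $\Gamma$, an integer $d\geq2$, and maps $\delta\colon Q\times\Gamma\to Q$ and $\out\colon Q\to\Gamma^d$. The run from $q$ on an infinite word $x$ is given by $q_0=q$ and $q_{t+1}=\delta(q_t,x_t)$. Its output is $T_q(x)=\out(q_0)\out(q_1)\cdots$.

A \emph{position} is a tuple $(q,u,r,u')$ with $q,r\in Q$ and non-empty words $u,u'$ over $\Gamma$. It determines, letter by letter, unique infinite words with
\[x=u\,T_r(y)\qquad\text{and}\qquad y=u'\,T_q(x).\]
The position is \emph{immortal} if neither the run from $q$ on $x$ nor the run from $r$ on $y$ meets a halting state. Let $\Imm$ be the set of immortal positions.

A network can describe any position, so we have to control all of them. For this we let a machine restart its computation again and again; related devices go back to~\cite{Davis,Shepherdson}.

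\begin{lemma}\label{lem:transducer}
There is a transducer with $L\lem\Imm\lec L$ such that $\delta(q,a)\neq q$ for all $q$ and $a$, and each word $\out(q)$ consists of distinct letters.
\end{lemma}
\begin{proof}
Let $M_0$ be a deterministic Turing machine with a one-way infinite tape that halts exactly on the words outside $L$. We define a machine $M$ with a finite tape between end markers. The tape has an input track, a clock track and a work track. The \emph{input} is the longest prefix of the input track over $\{0,1\}$.

The machine works in rounds, each consisting of a bounded number of sweeps. If some clock square is unmarked, the round marks one such square and simulates one step of $M_0$ on the work track. The simulation does nothing if that track is ill-formed or too short, and $M$ halts if $M_0$ does. If all clock squares are marked, the round is a \emph{restart}. It appends a blank square, removes all marks, and overwrites the work track with the initial configuration of $M_0$ on the input. From any configuration of length $n$, the machine halts or performs a full restart within $O(n^2)$ steps. After that, it runs forever exactly if the input is in $L$.

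Write configurations as words, with the state attached to the scanned square. The successor $F(C)$ of a configuration $C$ can be computed in one finite-state pass from left to right. Our transducer has two further letters, a separator $\#$ and a padding letter. It ignores padding when reading, and uses it to fill each output up to length $d$. The output of a step is stored in the state.

Initially and after each $\#$, the transducer begins a new pass. If it then reads $C\#$ for a non-halting configuration $C$, it writes $F(C)\#$. For any other word it enters a halting state on reading $\#$. Halting states are entered only on reading $\#$. A step into a non-halting state writes $\#$ exactly if it reads $\#$, and then once, after all its other non-padding letters. Adding a parity bit to the states, and an ignored tag from $\{1,\dots,d\}$ to the letters, ensures the two side conditions.

For $L\lem\Imm$, let $C$ be a configuration that begins a restart with input $w$. Map $w$ to the position in which $u=C\#$, the word $u'$ is a padding letter, and $q=r$ is an initial state whose output is padding.

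For $\Imm\lec L$, consider any position, and reject if $q$ or $r$ is halting. Let $k$ and $k'$ be the numbers of separators in $u\out(r)$ and $u'\out(q)$. If both are $0$, no separator ever appears, and we accept. Otherwise delete the padding and write $x=x^0\#x^1\#\cdots$ and $y=y^0\#y^1\#\cdots$. At least one of $x^0\#$ and $y^0\#$ is given explicitly. Running $q$ on $x^0\#$ and $r$ on $y^0\#$, in a suitable order, computes $x^0,\dots,x^k$ and $y^0,\dots,y^{k'}$. Reject if one of these two runs halts.

Until a halting state occurs, we have $y^{k'+t}=F(x^t)$ and $x^{k+t}=F(y^t)$ for all $t\geq1$. So the position is immortal exactly if $x^1,\dots,x^k,y^1,\dots,y^{k'}$ are configurations from which $M$ runs forever. Reject if one of them is ill-formed. Simulate each of them through its first full restart, reject if $M$ halts, and otherwise list the inputs. \qed
\end{proof}

\subsection{The Rule}

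We first describe the computation by \emph{signals} at places $(I,J)\in\mathbb N^2$, where $I$ is the row number. The signals are the elements $s$ of the disjoint union $Q\cup\Gamma\cup\{\omega\}$, a mirror copy $s^\top$ of each, and $\bot=\bot^\top$. We put $s^{\top\top}=s$. There are the following \emph{productions}, for $q,q'\in Q$ and $a\in\Gamma$:
\begin{align*}
q(I,J)\wedge a(I,J)&\Rightarrow\delta(q,a)(I+1,J+d),\\
q(I,J)&\Rightarrow b_t^\top(I+1,J+t)&&\text{for }1\leq t\leq d,\text{ where }\out(q)=b_1\cdots b_d,\\
q(I,J)&\Rightarrow\omega(I+1,J+1),\\
q(I,J)\wedge q'(I,J)&\Rightarrow\bot(I+1,J+1)&&\text{if }q\neq q'\text{ or $q$ is halting}.
\end{align*}
We add their mirror images, in which $\top$ is applied to all signals and the coordinates are exchanged. Moreover, letters \emph{persist}: $a(I,J)$ implies $a(I,J+1)$, and $a^\top(I,J)$ implies $a^\top(I+1,J)$. Thus states read letters from rows and write letters into columns, and mirrored states do the opposite.

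The elements of $Q\cup\{\omega\}$ and their mirror copies are called \emph{heads}. An alarm is to be raised if $\bot$ appears, or if the same head appears twice in a row or twice in a column.

Every production has a head among its premises. By Lemma~\ref{lem:transducer}, a premise $s'$ differs from the conclusion $s$, and the pair $(s,s')$ determines the displacement $(d_1,d_2)\in\{1,\dots,d\}^2$ between them.

Number the signals by $0,\dots,p-2$, and put $\mu=p-1$, $K=(d+1)p$ and $m=3K$. We call the cell $(pI+s,pJ+s')$ of $\mathbb N^2$, with $0\leq s,s'<p$, the cell $(s,s')$ of \emph{block} $(I,J)$. The arguments of $h_{ij}$ are read as saying which of the cells $(i-k,j)$ and $(i,j-k)$, for $1\leq k\leq K$, are on. The rule returns $1$ for a cell of block $(I,J)$ in the following cases.
\begin{itemize}
\item A \emph{relay} $(s,s')$, where $s'$ is a premise for $s$ with displacement $(d_1,d_2)$, is switched on if $(s',s')$ is on in block $(I-d_1,J)$.
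\item A cell $(s,s)$ is switched on if some production with conclusion $s$ and displacement $(d_1,d_2)$ \emph{fires}, meaning that the relays $(s,s')$ of all its premises are on in block $(I,J-d_2)$. For $a\in\Gamma$, the cell $(a,a)$ is also switched on if it is on in block $(I,J-1)$, and symmetrically for $a^\top$.
\item For a head $s$, the \emph{memory} $(s,\mu)$ is switched on if $(s,s)$ is on in block $(I,J)$ or $(s,\mu)$ is on in block $(I,J-1)$. The memory $(\mu,s)$ behaves symmetrically.
\end{itemize}
The rule returns $2$ instead at $(s,s)$ if a production fires there and either $s=\bot$, or $s$ is a head whose memory $(s,\mu)$ in block $(I,J-1)$ or $(\mu,s)$ in block $(I-1,J)$ is on. In all other cases it returns $0$. All cells consulted are within distance $K$, and the rule is monotone. The cell $(s,s)$ of block $(I,J)$ represents the signal $s(I,J)$.

Let $\bA_L$ be the algebra of Section~\ref{sect:boards} for this rule.

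\begin{lemma}\label{lem:lower}
From a position one can compute in polynomial time a finite diagram that has a homomorphism to a complete board if and only if the position is immortal.
\end{lemma}
\begin{proof}
Consider rows $z_i$ and columns $w_i$ of sort $i\bmod m$, for $i\in\mathbb N$. Let $z_i$ be a $k$-parent of $z_{i+k}$ for $1\leq k\leq K$, and likewise for the columns. Give all cells the value $1$ and all remaining pairs the value $0$. With $n=d+1$, switch on the signals
\[q(n,n+|u'|-1),\quad r^\top(n+|u|-1,n),\quad u_t(n+t,n)\ \ (0\leq t<|u|),\quad (u'_t)^\top(n,n+t)\ \ (0\leq t<|u'|).\]
All cells of blocks $(I,J)$ with $I,J\geq n$ are live, so the closure process follows the productions. By induction on $t$, the state $q_t$ of the run on $x$ appears at $(n+t,n+|u'|-1+dt)$, and symmetrically for $r_t$. Indeed, the only letter in row $n+t$ is $x_t$. It is given initially, or it is written by some $r_{t'}^\top$ with $t'<t$ in column $n+t'+1$, which is early enough. No head repeats in a row or a column. So the diagram is consistent exactly if the position is immortal, and its closure is then complete.

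We output its restriction to the indices below $p(n+|u|+|u'|)$. A homomorphism from this restriction to a complete board extends to the whole diagram by choosing children. The remaining parents are forced by (P), and the positive cell values by (C). \qed
\end{proof}

\subsection{Arbitrary Boards}

In an arbitrary board a point may have many $k$-parents, and the parent relation may have cycles. The memory cells prevent such a board from carrying out long computations of its own.

\begin{lemma}\label{lem:upper}
The set of finite safe boards is $\lec$-reducible to $\Imm$.
\end{lemma}
\begin{proof}
Let $X$ be a finite board. We may assume that it has a hinge of rows and a hinge of columns, because adding isolated hinges does not affect safety. Every cell of $X^*$ then lies in a parent-closed set $Z$ consisting of $X$, one strip of rows and one strip of columns. There are polynomially many such sets. By~\eqref{eq:safe}, it suffices to test each of them for consistency.

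Fix $Z$ and run the closure process, recording alarms and treating them as the value $2$. A cell outside $X$ is on only if it is live and the rule switches it on at some finite stage. Number the points of each strip by consecutive non-negative integers that are congruent to their sorts modulo $m$, starting below $m$. This divides the strips into blocks. By (P) and induction on $k$, the only $k$-parent of point $i$ is point $i-k$, provided that the latter is on the strip.

Choose a constant $n_0$ such that the points in blocks $\geq n_0$ have at least $2K$ predecessors on their strip. Call these points \emph{regular}. All other points, including those of $X$, are \emph{irregular}. They form a parent-closed set of some size $\rho=O(|X|)$. With $g(n)=(d+1)(n+1)$, put
\[n_1=n_0+d(\rho+1),\quad n_2=4n_1,\quad n_3=g(n_2),\quad n_4=g(n_3),\quad N=g(n_4).\]
The \emph{box} consists of $X$ and the strip points in blocks $\leq N$. It is parent-closed, so we can compute its values in polynomial time. Reject if it contains an alarm, and assume from now on that it does not.

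\medskip
\underline{Step 1: Live cells.} Let $D_j$ be the set of all rows that have a positive value with column $j$ of the strip. A row that has a $k$-parent in $D_j$ for every $k$ belongs to $D_j$, and this closure property passes to intersections. Since the process raises values only when necessary, $D_j=D_{j-1}\cap\dots\cap D_{j-K}$ once $j$ has $K$ predecessors on the strip. From then on $D_j$ is constant. Hence, in any given row, either all cells with regular columns are live or none is. The same holds with rows and columns exchanged.

\medskip
\underline{Step 2: Heads leave the irregular part.} Let $z$ be an irregular row whose sort modulo $p$ is a head $s$. Say that $z$ is \emph{active} at $J$ if its cell with column $pJ+s$ is on. Then $z$ is active at no more than one $J\in[n_0,N]$. Otherwise, by Step 1, the memory cells of this same row would carry the first occurrence to the second and raise an alarm in the box.

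So there are $d$ consecutive numbers in $[n_0,n_1)$ at which no irregular row is active. A production can fire in an irregular row $z$ and a later column block $J$ only if some parent of $z$ is active at one of $J-d,\dots,J-1$. This parent is irregular. By induction, no production fires in an irregular row at any $J\geq n_1$. Thus there are no heads and no alarms in these cells. There are no signals $a^\top$ either, since the first one in a given column would have to come from a production. The mirror statements hold for irregular columns.

Every alarm outside the box therefore lies in a regular row and a regular column. By Step 1, either all such cells are live or none is. In the second case $Z$ is consistent, so assume the first.

\medskip
\underline{Step 3: The remaining heads.} A state in a regular block $(I,J)$ is produced from a state in block $(I-1,J-d)$. Following this chain backwards, we reach an irregular row or column. By Step 2, both block numbers are then at most $n_1$. Hence
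\begin{equation}\label{eq:slope}
d(I-n_1)\leq J\leq dI+n_1.
\end{equation}
From here on, rows and columns mean those of blocks. We record three consequences, each of which also holds in mirrored form.
\begin{itemize}
\item[(a)] A state in a row $I\geq n_2$ lies in a column $J>I$.
\item[(b)] For $n\geq n_1$, the states in rows $\leq n$ produce signals only in columns $<g(n)$.
\item[(c)] Each row $I\in[n_2,n_4]$ contains at most one occurrence of a state. Two occurrences would produce $\bot$, or two signals $\omega$ in one row, inside the box.
\end{itemize}

Suppose that row $n_3$ contains no state. Then no later row does. By (b) and Step 2, column $n_4$ contains no mirrored letter, so no later column contains a mirrored state. By the mirrored form of (b), all productions fire inside the box, and $Z$ is consistent. The same holds if column $n_3$ contains no mirrored state.

Otherwise, let $q(n_3,J)$ and $r^\top(I,n_3)$ be these signals. By (c), the mirrored states in columns $n_2,\dots,n_3$ form a single chain, which starts in a row before $n_3$. Its members before $r^\top$ write exactly one letter into each of the rows $n_3,\dots,I$. Let $u$ be the word formed by these letters, and define $u'$ symmetrically from the columns $n_3,\dots,J$. Both words are non-empty by (a), and both can be read off from the box.

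By (b) and Step 2, all other letters in rows $\geq n_3$ are written by $r^\top$ and its descendants. By (a), a letter in such a row is written before the diagonal, and a state in that row lies after the diagonal. So the state finds the letter in its block. Let $x,y$ and the runs $(q_t),(r_t)$ belong to the position $(q,u,r,u')$. It follows by induction on $t$ that row $n_3+t$ contains exactly the letter $x_t$ and the state $q_t$, the latter in column $J+dt$. The mirrored statement holds for $y_t$ and $r_t$.

In particular, no alarm outside the box is caused by a repeated head or by two states in one block. So $Z$ is consistent if and only if $(q,u,r,u')$ is immortal, and we add this position to the list. \qed
\end{proof}

\begin{theorem}\label{thm:sorted}
For every co-r.e.\ language $L$ there is a finite relation algebra $\bA_L$ with a universal square representation such that $L\lem\Snsp(\bA_L)\lec L$.
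\end{theorem}
\begin{proof}
The upper bound combines Lemmas~\ref{lem:horn}, \ref{lem:upper} and~\ref{lem:transducer}. For the lower bound, apply Lemmas~\ref{lem:transducer} and~\ref{lem:lower}. Turn the resulting diagram into a network by permitting on each pair all atoms that have the given sorts and, if the sorts differ, at least the given value. By Proposition~\ref{prop:universal}, a solution is a homomorphism to a complete board. Conversely, the image of such a homomorphism is a finite safe board. It can be annotated and then embeds into $\fB$. \qed
\end{proof}

\section{Integral Algebras}\label{sect:integral}

We now replace the sorts by the classes of an equivalence relation, in such a way that all points look alike.

\begin{theorem}\label{thm:integral}
For every co-r.e.\ language $L$ there is a finite integral relation algebra $\bA'_L$, with a universal square representation that satisfies \textup{(E)}, such that $L\lem\Nsp(\bA'_L)\lenc L$.
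\end{theorem}
\begin{proof}
Identify the sorts with elements of a finite cyclic group $G$ so that the differences $P'-P$ of ordered pairs of distinct sorts are pairwise distinct. Distinct powers of two in a sufficiently large group will do.

Consider finite sets with a map $\gamma$ to $G$, and with a type for $(P,P')$ on each pair $(x,y)$ with $\gamma(y)-\gamma(x)=P'-P$. For $t\in G$, \emph{layer} $t$ consists of the points $x$ for which $\gamma(x)-t$ is a sort, and these points receive that sort. Every pair with a type lies in exactly one layer. Let $\mathcal K$ be the class of these structures in which all layers are safe annotated boards. Since no type is shared between layers, we can form disjoint unions and apply Lemma~\ref{lem:ext} in each layer separately. So Lemma~\ref{lem:generic} applies to $\mathcal K$.

The class $\mathcal K$ is closed under adding a constant to $\gamma$. Hence the proof of Lemma~\ref{lem:generic} also works for isomorphism types of pairs up to such translations. We take these as the atoms of $\bA'_L$. An atom records $\gamma(y)-\gamma(x)$, whether $x=y$, and the type if there is one. In particular, $\id$ is an atom. The relation $\gamma(x)=\gamma(y)$ witnesses (E).

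In any representation, differences add up along triples. Choosing a base point therefore defines $\gamma$ on each class of the relation $1$. As in Proposition~\ref{prop:universal}, each layer is a complete annotated board. So all finite subsets belong to $\mathcal K$, and our representation is universal.

To test a network, guess which nodes are equal, and guess $\gamma$ and the types. Check the labels, and check that the layers are annotated boards. Their safety reduces to $L$ by Lemmas~\ref{lem:upper} and~\ref{lem:transducer}. This gives $\Nsp(\bA'_L)\lenc L$. For the other reduction, use the network from the proof of Theorem~\ref{thm:sorted}, prescribing the differences of the sorts in place of the sorts. Every solution lies in one layer and has the intended sorts there, so the same argument applies. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
If $L$ is co-r.e.\ and NP-closed, then Theorem~\ref{thm:integral} gives $L\lem\Nsp(\bA'_L)\lem L$. So (1) implies (3), which trivially implies (2). Under (2), the problem $\Nsp(\bA)$ is co-r.e., and it is NP-closed by Theorem~\ref{thm:closed}. Both properties are invariant under polynomial-time many-one equivalence. \qed
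\end{proof}

\section{Fixed Representations}\label{sect:fixed}

In applications the representation is often given in advance. For this variant a short argument suffices. It uses the encoding of words by labelled paths from~\cite{BG}.

A \emph{space} is a finite metric space with distances in $\{0,\dots,25\}$, together with an arbitrary graph on its points. Let $\mathbf M$ be the algebra that Lemma~\ref{lem:generic} associates with the class of all spaces; the hypotheses are checked as in the proof below. It is symmetric and has $51$ atoms, which we order by
\[\id<(1,\text{edge})<(1,\text{non-edge})<(2,\text{edge})<\dots<(25,\text{non-edge}).\]

\begin{theorem}\label{thm:fixed}
For every language $L$ there is a square representation $\fB_L$ of $\mathbf M$ such that $\Csp(\fB_L)$ is polynomial-time Turing equivalent to $L$. If $L$ is in NP, then so is $\Csp(\fB_L)$.
\end{theorem}
\begin{proof}
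Assume $L\subseteq\{0,1\}^*$, and identify $\{1,\dots,12\}$ with $\mathbb Z_3\times\{0,1,\triangleright,\triangleleft\}$. For a pair $(x,y)$ of a space that lies in the largest atom, define a digraph $G(x,y)$ as follows. Its vertices are the common neighbours $u$ of $x$ and $y$ with $d(x,u)\leq12$ and $d(x,u)+d(u,y)=25$. The number $d(x,u)$ gives $u$ a residue and a letter. There is an arc from $u$ to $u'$ if the two are adjacent, $d(u,u')=|d(x,u)-d(x,u')|$, and the residue of $u'$ is one more than that of $u$.

Call the digraph \emph{good} if each weakly connected component containing all of the letters $\triangleright,0,\triangleleft$ has a letter-preserving homomorphism to a directed path that spells ${\triangleright}0w{\triangleleft}$ for some $w\in L$. Such a homomorphism is surjective, and a graph search finds the only candidate for $w$. So goodness is $\lec$-reducible to $L$. A digraph with a letter-preserving homomorphism to a good digraph is good.

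Let $\mathcal K$ consist of the spaces in which all $G(x,y)$ are good. It is closed under subspaces, and under disjoint unions at distance $25$ without new edges. For the extension property, give $z$ its shortest-path distances through $S$, truncated at $25$, and no edges other than the prescribed ones. Then $z$ has at most two neighbours. It can join an old digraph only as an isolated vertex, and each new digraph has at most two vertices. So Lemma~\ref{lem:generic} applies. Since $\mathcal K$ contains all spaces with at most three points, it yields a representation $\fB_L$ of $\mathbf M$.

Given $w$, take a path that spells ${\triangleright}0w{\triangleleft}$, with consecutive residues. Give each vertex its number in $\{1,\dots,12\}$ as a height. Add non-adjacent points of heights $0$ and $25$, both adjacent to the whole path. Define the distance between distinct points as the difference of their heights, or $1$ if that difference is $0$. This space is in $\mathcal K$ exactly if $w\in L$. Hence $L\lem\Csp(\fB_L)$.

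Conversely, consider a network. Intersect $f(x,y)$ with $f(y,x)$, and $f(x,x)$ with $\id$. Choose the largest atom of every label. If the chosen atoms violate a triangle inequality, no solution uses the chosen atom on the longest side. If one side of a triple is $\id$ and the other two differ, no solution uses the larger of these two. In both cases delete that atom and start again. Reject if a label becomes empty.

Otherwise the choice describes a space, after merging the nodes related by $\id$. If the space is in $\mathcal K$, accept. If not, the oracle $L$ finds a pair with $G(x,y)$ not good. Suppose that a solution $s$ keeps the largest atom on $(x,y)$. No atom increases under $s$. By the triangle inequality, none of the distances $d(x,u)$, $d(u,y)$ and $d(u,u')$ for vertices $u$ and arcs $(u,u')$ can decrease. The order of the atoms then shows that the edges on these pairs are preserved. So $s$ maps $G(x,y)$ homomorphically to the good digraph $G(s(x),s(y))$, a contradiction. We may therefore delete the largest atom from the label of $(x,y)$ and start again.

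This algorithm runs in polynomial time. Guessing the space instead shows that $\Csp(\fB_L)\lenc L$, which gives the last statement. \qed
\end{proof}

\section{Examples}

\begin{example}[Complete problems]
The classes $\Sigma_k^p$ for $k\geq1$, PSPACE, EXPTIME, NEXPTIME and EXPSPACE are closed under $\lenc$. Their complete problems are therefore NP-closed. By Theorem~\ref{thm:main}, each of these classes has a complete problem of the form $\Nsp(\bA)$ with $\bA$ finite and integral.
\end{example}

\begin{example}[Degrees of unsolvability]
The problem $\Nsp(\bA'_L)$ has the same Turing degree as $L$. So the Turing degrees of network satisfaction problems of finite relation algebras are exactly the r.e.\ degrees. Choosing $L$ decidable and sufficiently hard gives decidable problems beyond any prescribed computable time bound.

If $L\subseteq\{1\}^*$ is co-r.e.\ and undecidable, then $\Nsp(\bA'_L)$ is undecidable and lies in NP/poly. By~\cite{Yap}, it is not coNP-hard under polynomial-time many-one reductions unless the polynomial hierarchy collapses.
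\end{example}

\begin{example}[Intermediate problems]
If $\mathrm P\neq\mathrm{NP}$, there is a language $L\in\mathrm{NP}\setminus\mathrm P$ that is not NP-hard, even under polynomial-time Turing reductions~\cite{Ladner}. Then $\Snsp(\bA_L)$ and $\Csp(\fB_L)$ are in NP and are neither in P nor NP-complete. The unrestricted problem $\Nsp(\bA_L)$, however, is NP-complete. It is in NP because the sorts can be guessed, and it is NP-hard because the relation of having the same sort witnesses (E).
\end{example}

\section{Conclusion and Future Work}

For normal representations, the two conditions of Bodirsky and Kn\"auer single out one complexity. For universal square representations they force closure under nondeterministic reductions, and every co-r.e.\ language with this closure property occurs. A classification of all finite relation algebras by the complexity of network satisfaction must therefore distinguish infinitely many decidable and infinitely many undecidable cases. The following questions are not settled by our results.
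\begin{itemize}
\item Can the unrestricted problem $\Nsp(\bA)$ be NP-intermediate? By Theorem~\ref{thm:closed}, a universal square representation of such an algebra has to violate both (E) and (T). By Theorem~\ref{thm:fixed}, a proof of the contrary cannot treat each representation separately.
\item Does Theorem~\ref{thm:main} hold for symmetric algebras?
\item Which complexities occur under (T) if the algebra has no non-trivial equivalence relation?
\end{itemize}

\end{document}
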